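\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wel}{{\rm Wel}}
\newcommand{\rev}{{\rm Rev}}
\newcommand{\opt}{{\rm OPT}}
\newcommand{\poi}{{\rm Poi}}
\newcommand{\bin}{{\rm Bin}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\bphi}{\bar\varphi}

\title{Purchase Limits and the Exact Cost of Aftermarkets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discriminatory auction is known to keep a $1-1/e$ fraction of the optimal welfare when it is followed by any voluntary, unsubsidized aftermarket. We ask how much more a seller can secure by limiting what each participant may buy. Suppose that valuations are independent with non-increasing marginals, that $k$ divides the supply, and that nobody may buy more than a $1/k$ share at auction. We show that the worst-case equilibrium welfare over all aftermarkets is exactly a $1-k^ke^{-k}/k!$ fraction of the best welfare attainable within the limit. For flat demands that fit within the limit and have finitely many types, we also find the worst case market by market. When speculators may enter, it equals the optimal welfare of a Poisson market with the same expected demand. Finally, with i.i.d.\ unit-demand bidders and a limit of one unit, every Bayes--Nash equilibrium is efficient under every aftermarket. This proves a conjecture of Babaioff, Immorlica, Li and Lucier on two-bidder first-price auctions, and extends it to any number of bidders and units.
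\end{abstract}

\section{Introduction}

A seller who has no control over resale can still decide how much each participant may buy from her. Such purchase limits appear in auctions of government debt and of emission allowances. They require no knowledge of demand and no oversight of later trade. Their effect on welfare is less clear, since the place of one large speculator can be taken by many small ones.

\citet{BILL} introduced a model in which an auction is followed by an arbitrary aftermarket. They showed that the uniform-price auction can lose almost all of the welfare, even if every agent is held to a fixed share of the supply. They also showed that the discriminatory auction, in which winners pay their bids, always keeps a $1-1/e$ fraction. This leaves one combination unexamined. \emph{Does a purchase limit protect the discriminatory auction from aftermarkets, and by how much?}

\paragraph{A Model of Purchase Limits.}
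There are $m=kc$ identical units, and each agent may bid for at most $c$ of them. Valuations are independent and have non-increasing marginals. After the auction, arbitrary information is released and the agents trade through any mechanism that is voluntary and needs no subsidy. The limit does not apply to this trade. We compare the final welfare with that of the best allocation giving each agent at most $c$ units. When nobody wants to consume more than $c$ units, this is the unconstrained optimum.

\paragraph{The Exact Value of a Limit.}
Our main result determines the guarantee for every $k$ and $c$.

\medskip\noindent\textbf{Theorem} (informal).
With independent valuations and a limit of a $1/k$ share, every Bayes--Nash equilibrium under every aftermarket obtains at least a fraction
\[
\rho_k=1-\frac{k^ke^{-k}}{k!}\ \ge\ 1-\frac1{\sqrt{2\pi k}}
\]
of the best welfare attainable within the limit. No larger constant is valid, even for unit demands and perfect Bayesian equilibria.
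\medskip

Limits of $25\%$, $10\%$ and $4\%$ therefore raise the guarantee from about $0.632$ to about $0.805$, $0.875$ and $0.920$. The case $k=1$ shows that the bound of \citet{BILL} is tight for every supply $m$, even when each consumer wants only one unit. A large market of small consumers is thus no substitute for a limit. The same case shows that aftermarkets lower the guarantee of the single-item first-price auction from $1-1/e^2$ \citep{JL} to exactly $1-1/e$.

The constant has a simple source. In our worst example, many speculators enter independently, and the number who enter is nearly Poisson with mean $k$. The resale price is low when the auction is undersubscribed and high when it is oversubscribed. When it is exactly subscribed, buyers and sellers almost always fail to agree on a price. That event has probability about $k^ke^{-k}/k!$.

\paragraph{The Worst Aftermarket for a Given Market.}
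A seller who knows the distribution of demand may want a guarantee for her own market. Call a demand \emph{flat} if the agent has one per-unit value up to some quantity. The associated \emph{Poisson market} has the same expected demand at every price, but its buyers arrive as a Poisson process and want $c$ units each.

\medskip\noindent\textbf{Theorem} (informal).
With independent flat demands of at most $c$ units, equilibrium welfare under any aftermarket is at least the optimal welfare of the Poisson market. For every such market with finitely many types, the bound is approached by adding zero-value speculators and choosing the aftermarket, the signals and the tie-breaking rule.
\medskip

For one item and value distributions $F_i$, this worst case is $\int_0^\infty(1-e^{-\sum_i(1-F_i(t))})\dd t$.

\paragraph{Symmetric Markets Lose Nothing.}
These losses involve agents who are known to differ from one another. For two i.i.d.\ bidders in a first-price or all-pay auction, \citet{BILL} proved that equilibria with monotone bids are efficient. They assumed a bounded, atomless value distribution with positive density and an ex post individually rational aftermarket, and conjectured that monotonicity could be dropped. We remove all of these assumptions for both formats. For pay-your-bid rules we prove more.

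\medskip\noindent\textbf{Theorem} (informal).
With any number of i.i.d.\ unit-demand bidders, any supply and a limit of one unit, every Bayes--Nash equilibrium of the discriminatory auction is efficient under every aftermarket.
\medskip

\paragraph{Techniques.}
Smoothness cannot prove any bound above $1-1/e$ here, whatever the limit. Arguments that infer values from bids are also unavailable, because a bid may reflect resale prospects alone. We use only that bids are independent and that each agent can refuse to trade. The main step is an inequality for sums of independent $[0,1]$-valued random variables. It says that, for a given expected quantity sold above a price, Poisson demand leaves the least room for one more bidder.

\subsection{Additional Related Work}

\paragraph{Resale and Quantity Caps.}
The closest study of purchase limits is by \citet{BB}. They characterize equilibria and optimal caps in a discriminatory auction with one large bidder, many small bidders and a specified resale stage. We instead take the worst case over resale mechanisms. First-price auctions with particular resale protocols are analyzed by \citet{HK08,HK09} and \citet{Virag}. \citet{GT} show that one speculator added to symmetric bidders can cause inefficiency, so our symmetric result needs every participant to be symmetric. \citet{CS} study revenue under unknown resale.

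\paragraph{Price of Anarchy.}
The $1-1/e$ bound of \citet{BILL} builds on \citet{ST} and \citet{dK}. Our accounting of utility against revenue follows the approach of \citet{HHT}. Without resale, \citet{CH} prove that symmetric first-price auctions have only the efficient equilibrium, and \citet{Swinkels} proves asymptotic efficiency of large discriminatory auctions. \citet{HSV} recently showed that the guarantee for unit-demand bidders tends to one with the supply, assuming bounded values and a density lower bound. They also treat approximate equilibria. For exact equilibria, our bound gives an explicit rate without those two assumptions and allows resale. We do not claim that it is tight when resale is absent.

\paragraph{Poisson Comparisons.}
The constant $\rho_k$ is the correlation gap that \citet{Yan} used for sequential posted prices. Poisson demand is also the worst case for static pricing \citep{CDL}. The classical comparison of bounded sums by convexity \citep{Hoeffding} matches means, whereas we must match truncated means. For Bernoulli summands, a sign-change argument in the style of \citet{Whitt} suffices. Bidders who split their bids across prices require a different proof.

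\section{Preliminaries}

\paragraph{The Allocation Problem.}
There are $m=kc$ identical units, where $k$ and $c$ are positive integers, and finitely many risk-neutral agents with quasilinear utility. Agent $i$ privately knows her valuation $v_i$, which has $v_i(0)=0$ and non-negative, non-increasing marginals. Valuations are independent and $\E[v_i(m)]<\infty$. We write $\opt$ for the expected optimal welfare, and $\opt_c$ for the same quantity when each agent may receive at most $c$ units. A \emph{speculator} is an agent whose valuation is identically zero.

\paragraph{The Combined Market.}
In the \emph{discriminatory auction with limit $c$}, each agent submits $c$ non-negative, non-increasing marginal bids. The $m$ highest are accepted (all of them, if there are fewer), and each is paid as bid. Ties are broken arbitrarily unless we say otherwise. The case $m=c=1$ is the first-price auction.

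The agents then see the allocation, their own payments, and signals that may depend on all bids and valuations. Finally they play a \emph{trade mechanism} in the sense of \citet{BILL}. This is a mechanism that starts from the auction's allocation and has two properties. Each agent can \emph{opt out}, which guarantees her at least the value of the units she won. The payments made by the agents always have a non-negative sum. By an \emph{aftermarket} we mean the signals together with the trade mechanism.

Our guarantees hold for all Bayes--Nash equilibria (BNE) of the combined market, including mixed ones. Our examples are perfect Bayesian equilibria (PBE): valuations are commonly known when the aftermarket opens, and play is a Nash equilibrium after every auction outcome.

Given a BNE, let $u_i(v_i)\ge0$ be the interim utility of agent $i$. Let $\rev$ be the expected auction revenue and $\wel$ the expected final welfare. Since the aftermarket needs no subsidy,
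\begin{equation}\label{eq:account}
\wel\ \ge\ \sum_i\E[u_i(v_i)]+\rev .
\end{equation}
In particular, $\rev$ is finite.

\paragraph{Poisson Notation.}
Let $Z_s$ be Poisson with mean $s$. Put $p_j(s)=\Pr[Z_s=j]$ and $P_j(s)=\Pr[Z_s\le j]$, and abbreviate $P=P_{k-1}$. Then $P'=-p_{k-1}$ and
\begin{equation}\label{eq:poisson}
\E\min(Z_s,k)=\int_0^sP(x)\dd x,\qquad \int_0^kP(x)\dd x=k\rho_k .
\end{equation}
The binomial counterpart of $P$ is $X_n(z)=\Pr[\bin(n,z)<k]$.

\section{Welfare Loss from Independent Speculators}

We begin with the loss that a purchase limit cannot prevent.

\begin{theorem}\label{thm:tight}
For all $k$, $c$ and $\delta>0$, there are commonly known unit-demand valuations (some of them zero), an aftermarket and a PBE of the combined market with $\wel\le(\rho_k+\delta)\opt$.
\end{theorem}

\begin{example}\label{ex:main}
There are $m$ buyers, each with value $1$ for a single unit, and $L>k$ speculators. Call a unit \emph{spare} if it is held by a speculator, or by a buyer in addition to her first. There are always as many spare units as empty-handed buyers.

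In the aftermarket, each agent opts out or names a price in $\{0,1\}$. At each price, the spare units of agents who named it are sold to the empty-handed buyers who named it, one each, until one side runs out.
\end{example}

Fix $\epsilon\in(0,1)$, let $q=k/L$, and put
\[
\bar u_n=X_n(q)-\epsilon\Pr[\bin(n,q)=k-1],\qquad \beta(z)=1-\frac{\bar u_{L-1}}{X_{L-1}(z)}\quad(0\le z\le q).
\]
The function $\beta$ is strictly decreasing, and $b_0=\beta(q)$ is positive. Buyers bid zero. Each speculator draws $z$ uniformly from $[0,1]$. If $z\le q$ she is \emph{active} and bids $\beta(z)$ on $c$ units. Otherwise she bids zero.

The public signal consists of the number $D$ of marginal bids that are at least $b_0$, and a coin that shows heads with probability $\epsilon$. It selects one of three states.
\begin{itemize}
\item If $D<m$, the market is \emph{cheap} and everyone names $0$.
\item If $D>m$, or if $D=m$ and the coin shows heads, the market is \emph{dear} and everyone names $1$.
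\item Otherwise the market is \emph{stalled}. Holders of spare units name $1$ and the others name $0$.
\end{itemize}

\begin{proposition}\label{prop:pbe}
For all sufficiently large $L$, these strategies form a PBE.
\end{proposition}

We verify this in Appendix~\ref{app:pbe}. On the equilibrium path, welfare is zero in the stalled state and $m$ otherwise. Hence
\[
\wel/\opt=1-(1-\epsilon)\Pr[\bin(L,k/L)=k]\ \longrightarrow\ 1-(1-\epsilon)p_k(k)
\]
as $L\to\infty$. Taking $\epsilon$ small proves Theorem~\ref{thm:tight}.

\paragraph{Discussion.}
This aftermarket is exactly budget balanced, and no trade leaves anyone worse off. The loss comes from a breakdown of bargaining, which the model permits but a particular resale protocol might rule out. Theorem~\ref{thm:tight} is therefore a statement about a seller who cannot predict the protocol.

\section{Welfare Guarantees under Purchase Limits}

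We now show that no market and no aftermarket is worse than the limit of Example~\ref{ex:main}.

\begin{theorem}\label{thm:main}
Let valuations be independent with non-increasing marginals, and let $m=kc$. Every BNE of the discriminatory auction with limit $c$, followed by any aftermarket, satisfies $\wel\ge\rho_k\opt_c$.
\end{theorem}

The proof rests on the following inequality, which we prove in Appendix~\ref{app:poisson}.

\begin{lemma}\label{lem:poisson}
Let $N$ be a finite sum of independent random variables with values in $[0,1]$, let $k\ge1$ be an integer, and let $s\ge0$. If $\E\min(N,k)\le\E\min(Z_s,k)$, then
\[
\E\min\bigl(1,(k-N)^+\bigr)\ \ge\ \Pr[Z_s<k].
\]
\end{lemma}

It lets us summarize an equilibrium by one price curve, which controls both revenue and utility.

\begin{lemma}\label{lem:curve}
For every BNE there is a non-increasing function $B:(0,\infty)\to[0,\infty)$ such that
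\[
\rev=c\int_0^\infty B(s)P(s)\dd s\qquad\text{and}\qquad u_i(v_i)\ge\bigl(v_i(d)-dB(s)\bigr)P(s)
\]
for every agent $i$, valuation $v_i$, quantity $d\in\{0,\dots,c\}$ and $s>0$.
\end{lemma}

\begin{proof}
For $b>0$, let $cN(b)$ be the number of marginal bids that are at least $b$. The agents bid independently, so $N(b)$ is a sum of independent $[0,1]$-valued variables. Define $\lambda(b)\in[0,\infty]$ by $\E\min(N(b),k)=\int_0^{\lambda(b)}P$. This function is non-increasing and tends to zero as $b\to\infty$. Put $B(s)=\inf\{b>0:\lambda(b)\le s\}$. The accepted bids sum to $c\int_0^\infty\min(N(b),k)\dd b$, so
\[
\rev=c\int_0^\infty\!\!\int_0^{\lambda(b)}P(s)\dd s\dd b=c\int_0^\infty B(s)P(s)\dd s .
\]

Now take $d\ge1$ and $b>B(s)$. Let agent $i$ bid $b$ on $d$ units and zero on the rest, and then opt out. Her rivals place at most $cN(b)$ bids at or above $b$. The number of her $d$ bids that win is therefore at least
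\[
\min\bigl(d,\,c(k-N(b))^+\bigr)\ \ge\ d\min\bigl(1,(k-N(b))^+\bigr).
\]
By Lemma~\ref{lem:poisson}, its expectation is at least $dP(s)$. Any $x\le d$ units are worth at least $xv_i(d)/d$ to her. So $u_i(v_i)\ge(v_i(d)-db)P(s)$ when $v_i(d)\ge db$. Otherwise the same bound follows from $u_i\ge0$. Let $b$ decrease to $B(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each valuation profile, apply Lemma~\ref{lem:curve} to the quantities in the best allocation that respects the limit. Summing over agents and taking expectations gives
\[
\sum_i\E[u_i(v_i)]\ge\bigl(\opt_c-mB(s)\bigr)P(s)\qquad\text{for all }s>0.
\]
Average over $s\in(0,k)$. By \eqref{eq:poisson} and $m/k=c$, the right side averages to at least $\rho_k\opt_c-\rev$. The result follows from \eqref{eq:account}.
\end{proof}

\paragraph{Why Smoothness Does Not Suffice.}
A smoothness inequality holds for every bid profile, and hence for correlated bids. Take the buyers of Example~\ref{ex:main}. Let $k$ speculators bid one common random amount on $c$ units each, with distribution function $1/(e(1-b))$ on $[0,1-1/e]$, as in the first-price example of \citet{Syrgkanis}. No deviation earns a buyer more than $1/e$, and revenue is $m(1-2/e)$. So $(\lambda,\mu)$-smoothness with $\mu\ge1$ forces $\lambda/\mu\le1-1/e$, for every limit.

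\subsection{Extension: The Worst Aftermarket for a Given Market}

Suppose that demands are \emph{flat}: $v_i(x)=\theta_i\min(x,d_i)$, where the pair $(\theta_i,d_i)$ is private and $d_i\in\{1,\dots,c\}$. Define
\[
\Lambda(t)=\frac1c\sum_i\E\bigl[d_i\mathbf 1\{\theta_i>t\}\bigr],\qquad \poi=c\int_0^\infty\E\min(Z_{\Lambda(t)},k)\dd t .
\]
Thus $\poi$ is the expected optimal welfare when buyers want $c$ units each and their per-unit values form a Poisson process, with $\Lambda(t)$ expected points above $t$. Adding speculators does not change it.

\begin{theorem}\label{thm:instance}
Consider independent flat demands of at most $c$ units, and the discriminatory auction with $m=kc$ units and limit $c$.
\begin{enumerate}
\item[(a)] Every BNE under every aftermarket has $\wel\ge\poi$.
\item[(b)] Suppose each agent has finitely many types and ties are broken in favor of speculators. For every $\delta>0$, after finitely many speculators are added, there are an aftermarket and a PBE with $\wel\le(1+\delta)\poi$.
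\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part (a)]
Let $V(s)=\inf\{t\ge0:\Lambda(t)\le s\}$ be the inverse demand curve. The set $\{s>0:V(s)>t\}$ has length $\Lambda(t)$. Consequently $\poi=c\int_0^\infty V(s)P(s)\dd s$, and
\[
\sum_i\E[d_i\,g(\theta_i)]=c\int_0^\infty g(V(s))\dd s
\]
for every measurable $g\ge0$ with $g(0)=0$. Take $g(\theta)=\sup_{s>0}(\theta-B(s))^+P(s)$. Lemma~\ref{lem:curve} gives $u_i\ge d_i\,g(\theta_i)$, so
\[
\sum_i\E[u_i]\ge c\int_0^\infty\bigl(V(s)-B(s)\bigr)P(s)\dd s=\poi-\rev .
\]
Now apply \eqref{eq:account}.
\end{proof}

Part (b) is proved in Appendix~\ref{app:instance}. The aftermarket used there makes all bids and valuations public. It is exactly budget balanced, and no equilibrium trade leaves anyone worse off.

\section{Efficiency in Symmetric Environments}

When the agents are symmetric, we can average their deviations and replace the Poisson law by a binomial one. The resulting bound has no loss.

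\begin{theorem}\label{thm:symmetric}
Let $n$ unit-demand agents have i.i.d.\ values with finite mean. Every BNE of the discriminatory auction with $k$ units and limit $c=1$, followed by any aftermarket, satisfies $\wel=\opt$. The same holds for the single-item all-pay auction when $n=2$.
\end{theorem}

We use a standard sign-change argument.

\begin{lemma}\label{lem:cross}
Let $M$ and $M'$ take values in $J=\{0,\dots,n\}$ or $J=\{0,1,\dots\}$, with $M'$ of full support. Suppose that $\Pr[M=i]/\Pr[M'=i]$ is log-concave on $J$ with no internal zeros. If $\E(j-M)^+=\E(j-M')^+$ for an integer $j\ge1$, then $\Pr[M\le i]\ge\Pr[M'\le i]$ for all $i\ge j-1$.
\end{lemma}

\begin{proof}
The ratio is at least one exactly on a non-empty interval. The difference $G(i)=\Pr[M\le i]-\Pr[M'\le i]$ is negative before this interval, does not decrease on it, and decreases to zero after it. So once $G$ is non-negative, it stays non-negative. The hypothesis says that $\sum_{i<j}G(i)=0$, which forces $G(j-1)\ge0$.
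\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}]
If $n\le k$, each agent can win with an arbitrarily small bid, and \eqref{eq:account} gives the claim. Let $n>k$ and write $X=X_{n-1}$. Let $N(b)$ count the bids that are at least $b$, and let $N_{-i}(b)$ omit agent $i$. Define $z(b)\in[0,1]$ by
\[
\E\min(N(b),k)=\E\min\bigl(\bin(n,z(b)),k\bigr)=n\int_0^{z(b)}X(s)\dd s,
\]
and put $B(s)=\inf\{b>0:z(b)\le s\}$. As in Lemma~\ref{lem:curve}, $\rev=n\int_0^1B(s)X(s)\dd s$.

We claim that
\begin{equation}\label{eq:sym}
\sum_i\Pr[N_{-i}(b)<k]=(n-k)\Pr[N(b)\le k-1]+k\Pr[N(b)\le k]\ \ge\ nX(z(b)).
\end{equation}
For the equality, the number of agents with $N_{-i}<k$ is $n$ if $N<k$, is $k$ if $N=k$, and is zero otherwise. The inequality is immediate when $z(b)\in\{0,1\}$. Otherwise, note that $N(b)$ is a sum of $n$ independent Bernoulli variables. By Newton's inequalities, $\Pr[N(b)=i]/\binom ni$ is log-concave with no internal zeros. Lemma~\ref{lem:cross} then shows that both probabilities in the middle of \eqref{eq:sym} are at least their values for $\bin(n,z(b))$. For that law, the middle expression equals $nX(z(b))$.

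Any agent can bid just above $B(s)$ and opt out. Hence \eqref{eq:sym} and $u_i\ge0$ give, for every value $\theta$,
\[
\sum_iu_i(\theta)\ge n\bigl(\theta-B(s)\bigr)X(s).
\]
Let $V(s)$ be the $(1-s)$-quantile of the common value distribution. Set $\theta=V(s)$ and integrate over $s\in(0,1)$. Since $\opt=n\int_0^1V(s)X(s)\dd s$, we obtain $\sum_i\E[u_i]\ge\opt-\rev$. By \eqref{eq:account}, $\wel=\opt$.

For the all-pay auction with two agents, let $z(b)$ be the average of their probabilities of bidding at least $b$, and define $B$ as before. Then $\rev=2\int_0^1B(s)\dd s$. The same deviation gives $u_1(\theta)+u_2(\theta)\ge2\theta(1-s)-2B(s)$. Setting $\theta=V(s)$ and integrating again gives $\sum_i\E[u_i]\ge\opt-\rev$.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:pbe}}\label{app:pbe}

Consider the aftermarket after any auction outcome. In the cheap and dear states, every trade weakly benefits both sides, and a deviator finds no counterparty. In the stalled state, a deviator can only buy at $1$ or sell at $0$. So play is a Nash equilibrium in each state.

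Now consider a deviation in the auction. The number $A$ of active speculators other than the deviator is $\bin(n,q)$, with $n=L-1$ for a speculator and $n=L$ for a buyer. Up to ties of probability zero, a marginal bid $b\ge b_0$ wins exactly when fewer than $k$ of them bid above $b$. Call the probability of this event $W_n(b)$. By the choice of $\beta$, and since $W_L\le W_{L-1}$,
\[
(1-b)W_n(b)\le\bar u_{L-1},
\]
with equality when $n=L-1$ and $b$ is in the range of $\beta$.

Suppose this bid is for a spare unit. The market is dear if $A\ge k$ and cheap if $A<k-1$. If $A=k-1$, it is dear with probability at most $\epsilon$, with equality when all $c$ bids of the deviator are at least $b_0$. The expected profit on the unit is thus at most
\[
W_n(b)-X_n(q)+\epsilon\Pr[A=k-1]-bW_n(b)=(1-b)W_n(b)-\bar u_n\le\bar u_{L-1}-\bar u_n .
\]
A marginal bid below $b_0$ can win only if $A<k$. The market is then cheap, so such a bid earns nothing on a spare unit. A speculator therefore earns at most zero, and each of her prescribed bids earns exactly zero.

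A buyer who follows her strategy earns $1$ if $A<k$ and zero otherwise, for a payoff of $X_L(q)$. She can do no better with all bids below $b_0$. If her top bid is at least $b_0$ and loses, the market is dear and she earns zero. With such a top bid, her payoff is therefore at most
\[
\bar u_{L-1}+(c-1)(\bar u_{L-1}-\bar u_L)^+ .
\]
As $L\to\infty$, this tends to $P(k)-\epsilon p_{k-1}(k)$, while $X_L(q)\to P(k)$. So for large $L$ she has no profitable deviation. \qed

\section{The Poisson Comparison}\label{app:poisson}

For a sum $N$, write $H(t)=\E(t-N)^+$. This function is convex and non-decreasing. Its Poisson counterpart is $h_j(\tau)=\E(j-Z_\tau)^+$, which for $j\ge1$ decreases strictly from $j$ to $0$ as $\tau$ grows. We will show that
\begin{equation}\label{eq:goal}
H(k)=h_k(\lambda)\quad\Longrightarrow\quad H(k-1)\le h_{k-1}(\lambda).
\end{equation}
The induction needs a stronger statement, about fractional shifts of $N$. We first collect the Poisson estimates that it uses.

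\subsection{Poisson Estimates}

Put $P_{-1}=0$ and $w_j=P_{j-1}/P_j$, so that $w_0=0$. For $j\ge1$, put $g_j=w_j-w_{j-1}$ and $a_j=h_j/P_{j-1}$. All of these are functions of $\tau$. Direct calculation gives
\begin{gather*}
h_{j+1}-h_j=P_j,\qquad h_j'=-P_{j-1},\qquad w_j'=-w_jg_j,\\
h_j=jP_{j-1}-\tau P_{j-2}=jP_j-\tau P_{j-1}.
\end{gather*}
Since $P_{j-1}^2-P_jP_{j-2}=p_{j-1}P_{j-1}-p_jP_{j-2}=p_{j-1}h_j/j$, for $\tau>0$ we have
\begin{equation}\label{eq:g}
g_j=\frac{(1-w_j)a_j}{\tau}=\frac{(1-w_{j-1})a_j}{a_j+\tau}>0 .
\end{equation}
So $w_j$ increases in $j$ and is non-increasing in $\tau$. Define
\[
R_j=g_j\Bigl(1+\frac{w_j}{j(1-w_j)}\Bigr)=\Bigl(1-w_{j-1}+\frac1\tau\Bigr)\frac{a_j}{a_j+\tau}.
\]
The second form follows from \eqref{eq:g} and $w_j/j=1/(a_j+\tau)$.

\begin{lemma}\label{lem:R}
For $j\ge2$ and $0<\lambda\le\tau$, we have $g_{j-1}(\tau)\le R_j(\lambda)\exp\bigl(\int_\lambda^\tau w_{j-1}\bigr)$.
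\end{lemma}

\begin{proof}
Let $z=1-w_{j-1}$. The finite expansion $a_j=1+w_{j-1}+w_{j-1}w_{j-2}+\cdots$ shows that $a_{j-1}\le a_j\le1/z$, and that $a_j$ is non-increasing in $\tau$. By \eqref{eq:g},
\[
g_{j-1}\le\frac{za_j}{\tau}\le\frac1\tau,\qquad R_j=\frac{\tau za_j+a_j}{\tau(\tau+a_j)}\ge\frac{za_j}{\tau}\ge g_{j-1}.
\]
The factor $a_j/(a_j+\tau)$ is decreasing, and $(z+1/\tau)'\le w_{j-1}g_{j-1}\le w_{j-1}(z+1/\tau)$. Hence $(\ln R_j)'\le w_{j-1}$. Integrate from $\lambda$ to $\tau$.
\end{proof}

\subsection{The Inductive Statement}

Call $N$ \emph{simple} if it is a finite sum $\sum_ir_i\xi_i$, where $r_i\in(0,1]$ and the $\xi_i$ are independent Bernoulli variables with means less than one. Then $\Pr[N=0]>0$. So for each $j\ge1$ there is a unique $\lambda_j\in[0,\infty)$ with $H(j)=h_j(\lambda_j)$.

\begin{proposition}\label{prop:T}
For every simple $N$, integer $j\ge1$ and $s\in[0,1]$,
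\begin{equation}
H(j+1-s)-h_{j+1}(\lambda_j)\ \ge\ \frac{H(j-s)-h_j(\lambda_j)}{w_j(\lambda_j)}.\tag{$T_j$}
\end{equation}
\end{proposition}

At $s=0$, statement $(T_j)$ gives $\lambda_{j+1}\le\lambda_j$. This is \eqref{eq:goal} for $k=j+1$. For $k=1$, \eqref{eq:goal} is trivial.

\begin{proof}
We use induction on $j$. For fixed $j$, we add the terms of the sum in non-increasing order of their coefficients. The empty sum satisfies $(T_j)$ with equality.

Let $N$ satisfy $(T_j)$ and have all coefficients at least $r$. Add a term $r\xi$ with $\E\xi=q<1$. The new sum has $H_q(t)=(1-q)H(t)+qH(t-r)$. Define $\lambda(q)$ by $h_j(\lambda(q))=H_q(j)$. It is smooth and strictly increasing in $q$. Put
\[
D_q(s,\tau)=H_q(j+1-s)-h_{j+1}(\tau)+\frac{h_j(\tau)-H_q(j-s)}{w_j(\tau)},
\]
so that
\begin{equation}\label{eq:dtau}
\partial_\tau D_q(s,\tau)=\frac{g_j(\tau)}{w_j(\tau)}\bigl(h_j(\tau)-H_q(j-s)\bigr).
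\end{equation}
We must show that $D_q(s,\lambda(q))\ge0$.

\medskip\noindent\emph{Step 1: restricting $s$.}
If $s+r\le1$, then
\[
D_q(s,\lambda(0))=(1-q)D_0(s,\lambda(0))+qD_0(s+r,\lambda(0))\ge0 .
\]
The derivative \eqref{eq:dtau} is non-negative for $\tau\le\lambda(q)$, so the claim holds for these $s$.

At $s=1$ and $\lambda=\lambda(q)$, we have $D_q(1,\lambda)=(h_{j-1}(\lambda)-H_q(j-1))/w_j(\lambda)$. This is non-negative by \eqref{eq:goal} for $k=j$, which is already known for simple sums.

All coefficients of the new sum lie in $[r,1]$. So it takes no value $t$ with $l<t<(l+1)r$, for any integer $l\ge0$. It follows that $D_q(s,\tau)$ is affine in $s$ for $(j+1)(1-r)\le s\le1$.

It thus suffices to treat a fixed $s$ with $1-r<s<1$ and $s\le(j+1)(1-r)$. For $\sigma=s+r-1$, these conditions give
\begin{equation}\label{eq:sigma}
0<\sigma<\min(r,s),\qquad \sigma\le j(1-r).
\end{equation}

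\medskip\noindent\emph{Step 2: a differential inequality.}
Let $f(q)=D_q(s,\lambda(q))$, so that $f(0)\ge0$. It is enough to show that $f(q)/(1-q)$ has a non-negative derivative at every $q\in(0,1)$ with $f(q)\le0$. Fix such a $q$. From now on, Poisson quantities with no argument are evaluated at $\lambda=\lambda(q)>0$. Define
\[
\varphi(t)=\frac{h_j-H(j-t)}{P_{j-1}},\qquad \bphi(t)=(1-q)\varphi(t)+q\varphi(t+r),\qquad \psi(t)=\varphi(t)-1-w_j\varphi(t-1).
\]
Both $\varphi$ and $\bphi$ are concave and non-decreasing. Also $\varphi\le\bphi$, $\bphi(0)=0$ and $\varphi(r)\ge0$. In this notation,
\[
f(q)=P_j\bigl[(1-q)\psi(s)+q\psi(1+\sigma)\bigr]=P_j\bigl[\bphi(s)-1-w_j\bphi(s-1)\bigr],
\]
and $\lambda'(q)=\varphi(r)-\varphi(0)=\varphi(r)/(1-q)$. By \eqref{eq:dtau}, the derivative of $f/(1-q)$ is $P_j/(1-q)^2$ times the left side of
\begin{equation}\label{eq:key}
\psi(1+\sigma)+g_j\bphi(s)\varphi(r)\ge0 .
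\end{equation}
It remains to prove \eqref{eq:key}. Write $x=H(j-1-\sigma)$ and $y=H(j-\sigma)$, so that
\begin{equation}\label{eq:psi}
P_{j-1}\psi(1+\sigma)=h_{j-1}-x-w_j(h_j-y).
\end{equation}
Let $\ell(\tau)=h_{j-1}(\tau)-w_{j-1}(\tau)(h_j(\tau)-y)$. If $j=1$, then $x=0$ and $\ell\equiv0$. If $j\ge2$, define $\mu$ by $H(j-1)=h_{j-1}(\mu)$. Applying $(T_{j-1})$ to $N$ at the shift $\sigma$, and differentiating $\ell$, we get
\begin{equation}\label{eq:ell}
x\le\ell(\mu),\qquad \ell'(\tau)=w_{j-1}(\tau)g_{j-1}(\tau)\bigl(h_j(\tau)-y\bigr).
\end{equation}

\medskip\noindent\emph{Step 3: the case $\varphi(\sigma)<0$.}
Here $y>h_j$, and we show that \eqref{eq:psi} is non-negative. This is clear if $j=1$. It is also clear if $y\ge h_{j+1}$, since then \eqref{eq:psi} is at least $h_j-x$, and $x\le H(j-r)\le h_j$.

Otherwise write $y=h_j+tP_j$ with $t\in(0,1)$. Since $y<j$, there is $\tau>0$ with $h_j(\tau)=y$. By \eqref{eq:ell}, $\ell$ is maximized at $\tau$, so $x\le h_{j-1}(\tau)$. Let $M=Z_\tau+1$ and $M'=Z_\lambda+\xi'$, where $\xi'$ is an independent Bernoulli variable of mean $1-t$. Then $\E(j+1-M)^+=y=\E(j+1-M')^+$. The ratio $\Pr[M=i]/\Pr[M'=i]$ is proportional to
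\[
(\tau/\lambda)^i\,\frac{i}{t+(1-t)i/\lambda},
\]
which is log-concave. Lemma~\ref{lem:cross} gives $\Pr[M\le j]\ge\Pr[M'\le j]$. Therefore
\[
x\le h_{j-1}(\tau)=y-\Pr[M\le j]\le y-\Pr[M'\le j]=h_{j-1}+tP_{j-1}.
\]
This says that \eqref{eq:psi} is non-negative, and \eqref{eq:key} follows.

\medskip\noindent\emph{Step 4: the case $\varphi(\sigma)\ge0$.}
Put $\eta=\bphi(1)-1$, $\delta=\bphi(1)-\bphi(s)$ and $\kappa=\bphi(\sigma)/\sigma\ge0$. The case $s=1$ of Step 1 gives $\eta\ge0$. Concavity gives $\bphi(s-1)\le-(1-s)\kappa$ and $\delta\le(1-s)\kappa$. Since $f(q)\le0$, we get $\bphi(s)\le1-w_j(1-s)\kappa$. In particular $\varphi(\sigma)\le1$, and $\delta\ge\eta+w_j(1-s)\kappa$. Hence
\[
\delta\ge\frac{\eta}{1-w_j},\qquad \frac{\delta}{1-s}\ge w_j\kappa .
\]
The interval $[\sigma,s]$ has length $1-r$. By concavity and \eqref{eq:sigma},
\[
\bphi(s)\ge\bphi(\sigma)+(1-r)w_j\kappa\ge\Bigl(1+\frac{w_j}j\Bigr)\bphi(\sigma)\ge\Bigl(1+\frac{w_j}j\Bigr)\varphi(\sigma).
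\]
The intervals $[s,1]$ and $[s+r,1+r]$ are translates of $[\sigma,r]$ to the right, so $\varphi(r)\ge\varphi(\sigma)+\delta$. Combining these bounds with $\bphi(s)+\delta=1+\eta$ gives
\[
g_j\bphi(s)\varphi(r)\ge g_j\varphi(\sigma)\Bigl(1+\eta+\frac{\delta w_j}{j}\Bigr)\ge\varphi(\sigma)\bigl(g_j+R_j\eta\bigr).
\]
By \eqref{eq:psi} and $h_j-y=P_{j-1}\varphi(\sigma)$, inequality \eqref{eq:key} will follow from
\begin{equation}\label{eq:last}
x\le\ell(\lambda)+\varphi(\sigma)R_j\,\eta\,P_{j-1}.
\end{equation}

This is clear for $j=1$, so let $j\ge2$. Since $y\le h_j(\lambda)$, the function $\ell$ is non-decreasing on $[0,\lambda]$. Thus \eqref{eq:ell} gives \eqref{eq:last} when $\mu\le\lambda$.

Suppose $\mu>\lambda$. For $\tau\ge\lambda$, put
\[
\Delta(\tau)=h_{j-1}(\lambda)-h_{j-1}(\tau)=\int_\lambda^\tau P_{j-2}\ \ge\ P_{j-1}(\tau)\int_\lambda^\tau w_{j-1}.
\]
We have $y=(1-\varphi(\sigma))h_j(\lambda)+\varphi(\sigma)h_{j-1}(\lambda)$ with $\varphi(\sigma)\in[0,1]$. Hence
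\[
h_j(\tau)-y\le\varphi(\sigma)\bigl(P_{j-1}(\tau)-\Delta(\tau)\bigr)\le\varphi(\sigma)P_{j-1}(\tau)\exp\Bigl(-\int_\lambda^\tau w_{j-1}\Bigr).
\]
Lemma~\ref{lem:R} and \eqref{eq:ell} now give $\ell'(\tau)\le\varphi(\sigma)R_j(\lambda)P_{j-2}(\tau)$. Integrating up to $\mu$,
\[
x\le\ell(\mu)\le\ell(\lambda)+\varphi(\sigma)R_j\Delta(\mu).
\]
Finally, $\Delta(\mu)=h_{j-1}-H(j-1)=P_{j-1}(\varphi(1)-1)\le P_{j-1}\eta$. This proves \eqref{eq:last}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:poisson}}

We first extend \eqref{eq:goal} to all sums. Fix every summand but one, and let $N'$ be the sum of the fixed ones. The pair $(H(k),H(k-1))$ lies in the convex hull of the compact planar curve
\[
x\mapsto\bigl(\E(k-N'-x)^+,\ \E(k-1-N'-x)^+\bigr),\qquad x\in[0,1].
\]
The highest point of this hull with the same first coordinate is a boundary point. It is therefore a mixture of two points of the curve. So the remaining summand can be replaced by a two-valued one, preserving $H(k)$ and not decreasing $H(k-1)$. Do this for each summand in turn.

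A two-valued summand is a constant in $[0,1]$ plus a multiple $r\xi$ of a Bernoulli variable, with $r\in[0,1]$. The resulting sum is thus a limit of simple sums, in which some Bernoulli means tend to one. Proposition~\ref{prop:T} and continuity give \eqref{eq:goal}.

The hypothesis of Lemma~\ref{lem:poisson} says that $H(k)\ge h_k(s)$. So $H(k)=h_k(\lambda)$ for some $\lambda\le s$, and
\[
\E\min\bigl(1,(k-N)^+\bigr)=H(k)-H(k-1)\ge h_k(\lambda)-h_{k-1}(\lambda)=P(\lambda)\ge P(s).
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:instance}(b)}\label{app:instance}

Call the original agents \emph{buyers}. A \emph{type} $a$ consists of a buyer and a pair $(\theta_a,d_a)$, with $\theta_a>0$, that she has with probability $f_a>0$. If there is no type, the claim is trivial. Otherwise order the types by decreasing value, and assign them consecutive intervals $I_a$ of length $f_ad_a/c$, starting at zero. These intervals fill $[0,\Lambda_0)$, where $\Lambda_0=\Lambda(0)$. The inverse demand curve $V$ equals $\theta_a$ on $I_a$ and vanishes from $\Lambda_0$ on.

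\paragraph{The Final Allocation.}
We claim that for all small $\eta>0$ there is a randomized allocation rule with two properties. It gives units only to types that are present, and never more than their demands. The ex ante expected number of units given to type $a$ is
\[
y_a=(1+\eta)\,c\int_{I_a}P(s)\dd s .
\]
We use the network-flow form of the feasibility condition of \citet{Border}; see \citet{CKM}. Each valuation profile $v$ supplies $m\Pr[v]$, and can send at most $d_a\Pr[v]$ to each type $a$ present in it. For a set $A$ of types, let $cN_A$ be the total demand of those present. By the max-flow min-cut theorem, the amounts $y_a$ can be delivered if
\[
\sum_{a\in A}y_a\le c\,\E\min(N_A,k)\qquad\text{for every non-empty }A.
\]
The resulting fractional allocations are lotteries over integral ones, since $m$ and the demands are integers.

Let $\nu=\E N_A=\sum_{a\in A}|I_a|$. Since $P$ is decreasing,
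\[
\sum_{a\in A}\int_{I_a}P\le\E\min(Z_\nu,k)<\E\min(N_A,k).
\]
To see the last inequality, replace the buyers' contributions to $N_A$, one at a time, by Poisson variables with the same means. For a concave $g$ and a $[0,1]$-valued $Y$ of mean $q$,
\[
\E g(Y)\ge g(0)+q\bigl(g(1)-g(0)\bigr)\ge\E g(Z_q).
\]
At the last replacement with $q>0$, the other terms sum to a Poisson variable. The relevant $g$ is then bounded and has $g(1)>g(0)$, so the second inequality is strict. There are finitely many sets $A$, so the claim follows. Fix such an $\eta\le\delta$. The rule has welfare $\sum_a\theta_ay_a=(1+\eta)\poi$.

\paragraph{Bids.}
Add $L>\max(k,\Lambda_0)$ speculators, and let the buyers bid zero. Each speculator draws $S$ uniformly from $[0,L]$ and bids
\[
\beta(S)=\frac1{P(S)}\int_S^\infty V(x)p_{k-1}(x)\dd x
\]
on $c$ units. By the tie-breaking rule, the speculators win all units. The number $\beta(S)$ is a weighted average of $V$ over $(S,\infty)$. So $\beta$ is continuous, strictly decreasing on $[0,\Lambda_0]$, and zero afterwards. Moreover,
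\[
\bigl(\theta_a-\beta(s)\bigr)P(s)=\int_s^\infty\bigl(\theta_a-V(x)\bigr)p_{k-1}(x)\dd x
\]
is maximized at every $s\in I_a$. Its maximum $U_a$ is positive.

\paragraph{The Aftermarket.}
All bids and valuations are made public, along with a random seed. Each agent either opts out or proposes an allocation and transfers that sum to zero. A unanimous proposal is carried out, and otherwise nothing changes. This is a trade mechanism.

If a buyer placed a non-zero bid, or a speculator placed anything other than $c$ equal bids in $[0,\beta(0)]$, then everyone opts out. Otherwise everyone proposes the allocation constructed above, with any remaining units left to speculators, and the following transfers.

Let $S_1\le S_2\le\cdots$ be the speculators' draws. For each unit given to type $a$, use the seed to draw a pair $(s,j)\in I_a\times\{1,\dots,k\}$ with density proportional to $p_{k-j}(s)$. The buyer pays
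\[
\pi(S_j)\,V(s+S_j)
\]
to the speculator of rank $j$, where the function $\pi$, with values in $[0,1]$, is chosen below. A draw below $\Lambda_0$ can be read from the bid, and other draws lead to no payment. So the transfers depend only on public information. No unit costs more than $\theta_a$. Hence everyone weakly prefers the proposal to no trade, and play is a Nash equilibrium after every auction outcome.

\paragraph{Incentives of Speculators.}
Over all units, the pairs $(s,j)$ have expected density $(1+\eta)c\,p_{k-j}(s)$ on $[0,\Lambda_0)$. A speculator with draw $S<\Lambda_0$ has rank $j\le k$ with probability
\[
\Pr[\bin(L-1,S/L)=j-1]=(1+o(1))\,p_{j-1}(S),
\]
uniformly in $S$ as $L\to\infty$. Since $\sum_{j=1}^kp_{j-1}(S)p_{k-j}(s)=p_{k-1}(S+s)$, her expected receipts are $\pi(S)(1+\eta+o(1))\,c\beta(S)P(S)$. Her expected auction payment is $(1+o(1))\,c\beta(S)P(S)$. For large $L$, we can choose $\pi(S)\in[0,1]$ to make the two equal. Every prescribed bid then earns zero. Any other bid cancels trade and earns at most zero.

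\paragraph{Incentives of Buyers.}
Since $\pi\le1$, the interim utility of type $a$ is at least
\[
\frac{(1+\eta)c}{f_a}\int_{I_a}\sum_{j=1}^kp_{k-j}(s)\bigl(\theta_a-\E V(s+S_j)\bigr)\dd s .
\]
As $L\to\infty$, the law of $S_j$ converges to the one with density $p_{j-1}$. The function $V$ is a bounded step function. So by the same convolution identity, the integrand tends to $(\theta_a-\beta(s))P(s)=U_a$. The whole expression tends to $(1+\eta)d_aU_a$.

A buyer who deviates cancels all trade. Her zero bids lose, and bidding above $\beta(0)$ is no better than bidding $\beta(0)$. A marginal bid $\beta(s)>0$ wins with probability $X_L(s/L)=(1+o(1))P(s)$, uniformly in $s$. She therefore earns at most $(1+o(1))d_aU_a$. A buyer of value zero earns at most zero by deviating.

There are finitely many types, so for large $L$ no deviation is profitable. The strategies form a PBE with $\wel=(1+\eta)\poi\le(1+\delta)\poi$. \qed

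\end{document}
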